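**PHASE RETRIEVAL FOR ALL AMPLITUDES WITHOUT DECOUPLING: A SUPPORT COUNTING BASED APPROACH**

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Fourier sampler with freely chosen exponents is considered, and the following question is asked: how large must its DFT be in order to determine *every* vector in $\mathbb C^N$ with at least $k$ non-zero entries from magnitudes alone? Collision-free exponents handle $k=3$ with size $O(N^2)$, and the Partial Nested Fourier Sampler (PNFS) handles $k=N$ with size $4N-5$. The answer is shown to be $\Theta(N^2/k)$ for all $k$ above a constant multiple of $\log N$. Random exponents attain this order, with no reference entry and no assumption on the amplitudes. The proof counts the supports on which an ambiguity can occur. The same count removes the collision-free condition from ordinary sparse Fourier phase retrieval: for all but an exponentially small fraction of supports of size up to $cN$, every choice of amplitudes is uniquely determined. For $k=N$, a folded nested sampler reduces $4N-5$ to $3N-1$, which is optimal to within one measurement.

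***Index Terms***— Sparse Phase Retrieval, Nested Sampling, Collision-Free Condition, Zero Patterns, Uniqueness.

## 1. INTRODUCTION

A one-dimensional signal is in general not determined by its Fourier magnitude, and the usual remedy is to constrain its support. The strongest guarantees of this kind depend on the support alone and hold for every choice of non-zero amplitudes.

Two such guarantees appear in the work of Qiao and Pal [1, 2]. One is the Collision-Free Condition (CFC) [3, 4], which allows only $O(\sqrt L)$ non-zero entries in a window of length $L$. The other is their PNFS, which recovers every signal without zero entries from a DFT of size $4N-5$. Both work by *decoupling*: some entries of the autocorrelation consist of a single product. The PNFS can fail as soon as one entry vanishes, and [1] repairs this with a random reference and a second set of measurements. This paper asks what it costs to tolerate zeros by the choice of exponents alone.

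To our knowledge, existing results for typical supports beyond the square-root scale all restrict the amplitudes. Jaganathan, Oymak and Hassibi [5] prove uniqueness for *almost all* amplitudes on aperiodic supports. For periodic signals, Zhang and Zhang [6] prove local stability at generic amplitudes up to sparsity $L^{1-\varepsilon}$, while their uniform estimates use decoupled entries and stop at order $\sqrt L$. Kogler's proof of the Odlyzko–Poonen conjecture [7] gives uniqueness for a random binary sequence.

We obtain three results, each valid for arbitrary complex amplitudes.

1. The least DFT size that recovers all signals with at least $k$ non-zero entries is $\Theta(N^2/k)$ when $k\gtrsim\log N$ (Theorems 1 and 2).
2. With the ordinary Fourier sampler and an unknown support, the CFC can be dropped for almost all supports, up to linear sparsity (Theorem 3).
3. For $k=N$, the least size is $3N-2$ or $3N-1$ (Theorem 4).

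The first two results combine two classical ideas. One is to read an autocorrelation inward from its ends, as in turnpike backtracking [8]. The other is to bound numbers of zero patterns by algebraic degrees [9, 10]. The new point is that their combination gives a bound independent of the window length.

## 2. PROBLEM SETTING AND REVIEW OF DECOUPLING

### 2.1. Problem Setting

Given integer exponents $\mathbb S=\{n_1,\dots,n_N\}$, associate with $\mathbf x\in\mathbb C^N$ the Laurent polynomials
$$X(z)=\sum_l x_lz^{n_l},\qquad X^*(z)=\sum_l\bar x_lz^{-n_l}.$$

**Definition 1. (DFT sampler)** *The DFT sampler with exponents $\mathbb S$ and size $M$ returns*
$$y_i=|X(z_i)|^2,\qquad z_i=e^{j2\pi i/M},\quad 0\le i<M.\tag{1}$$
*It* recovers *$\mathbf x$ if every vector in $\mathbb C^N$ with the same measurements is a unimodular multiple of $\mathbf x$. Let $M^\star(N,k)$ be the least size of a DFT sampler that recovers every $\mathbf x$ with at least $k$ non-zero entries.*

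The exponents of such a sampler are distinct modulo $M$, since otherwise two entries are seen only through their sum. If $\mathbb S\subset[0,L)$ and $M\ge2L-1$, then knowing (1) is equivalent to knowing $XX^*$.

We write $\operatorname{supp}F$ for the set of exponents occurring in $F$, and $\operatorname{ord}F$ for the least of them. To *normalize* $F\neq0$ is to divide it by its lowest-order term. An identity $F_1F_2=F_3F_4$ remains true when all four factors are normalized.

### 2.2. Limitations of Decoupling

If all non-zero differences of $\mathbb S$ are distinct, then $XX^*$ reveals every product $x_l\bar x_{l'}$ with $l\ne l'$. These products determine any $\mathbf x$ with at least three non-zero entries, so Golomb rulers give $M^\star(N,3)=O(N^2)$. The PNFS uses $\mathbb S=\{1,\dots,N-1,2N-2\}$, which isolates the products $x_N\bar x_l$, and gives $M^\star(N,N)\le 4N-5$.

**Drawbacks:** The first design is quadratic in $N$. The second does not even reach $k=N-1$, because setting $x_N=0$ leaves an unconstrained one-dimensional problem. In the designs of Section 3, a typical autocorrelation entry mixes on the order of $k$ products, so a different argument is needed.

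In place of the CFC we use a measure of overlap. A *motion* is a map $\sigma(n)=c\pm n$ of $\mathbb Z$ other than the identity. For a finite set $A\subset\mathbb Z$, put
$$g(A)=\max_\sigma|A\cap\sigma(A)|.$$
The pairs $\{n,\sigma(n)\}$ form disjoint paths when $\sigma$ is a translation. They form a matching, apart from at most one fixed point, when $\sigma$ is a reflection. Hence:

(P) If $|A\cap\sigma(A)|=h$, then $A$ contains at least $(h-1)/2$ disjoint two-element sets $\{n,\sigma(n)\}$.

Fewer than $4L$ motions map some point of $[0,L)$ into $[0,L)$.

## 3. PHASE RETRIEVAL BY SUPPORT COUNTING

### 3.1. Counting the Supports of a Product Identity

We use the following case of Bézout's inequality [9]. Let $V$ be an irreducible complex affine variety, and let $Q$ be a polynomial of degree at most two that does not vanish identically on $V$. Then the irreducible components of $V\cap\{Q=0\}$ have dimension $\dim V-1$, and their degrees sum to at most $2\deg V$.

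Given four polynomials, call $t\ge1$ *shared* if it lies in at least two of their supports.

**Lemma 1.** *Let $J$ be a finite set of positive integers. Consider all $f_1,\dots,f_4\in\mathbb C[z]$ with*
$$f_1f_2=f_3f_4,\qquad f_1(0)=\dots=f_4(0)=1,\tag{2}$$
*which have at most $m$ terms in total and whose shared exponents all lie in $J$. Then $(\operatorname{supp}f_1,\dots,\operatorname{supp}f_4)$ takes at most $10^{m+6|J|}$ values.*

*Proof.* It suffices to treat polynomials of degree at most $D$, for each $D$ with $J\subset[1,D]$. Regard a quadruple as a point $f=(f_{i,t})\in\mathbb C^{4D}$. Let $t_1<\dots<t_r$ be the elements of $[1,D]\setminus J$. Let $E_a$ be the coordinate subspace on which the coordinates at $t_{a+1},\dots,t_r$ vanish, and let $f^{(a)}$ be the projection of $f$ onto $E_a$.

For an irreducible variety $V\subset E_a$, let $\nu(a,V,b)$ be the number of distinct sets
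$$\{(i,t_l):\ l>a,\ f_{i,t_l}\ne0\}$$
of size at most $b$ that arise from quadruples in the lemma with $f^{(a)}\in V$. We claim that
$$\nu(a,V,b)\le\deg V\cdot10^{\,b+\dim V}.\tag{3}$$

This is clear for $a=r$, and we use downward induction on $a$. Put $t=t_{a+1}$. The coefficient of $z^t$ in (2) gives
$$f_{1,t}+f_{2,t}-f_{3,t}-f_{4,t}=Q(f^{(a)}),\qquad Q(u)=\sum_{0<n<t}(u_{3,n}u_{4,t-n}-u_{1,n}u_{2,t-n}).\tag{4}$$
Since $t\notin J$, at most one term on the left is non-zero. In particular, all four vanish when $Q(f^{(a)})=0$.

If $Q$ vanishes on $V$, then $f^{(a+1)}=f^{(a)}\in V$, and (3) follows from the induction hypothesis. Otherwise there are two possibilities.

- $Q(f^{(a)})=0$. Then $f^{(a+1)}$ lies in a component of $V\cap\{Q=0\}$. By Bézout's inequality and induction, these quadruples contribute at most $2\deg V\cdot10^{b+\dim V-1}$ sets.
- $Q(f^{(a)})\ne0$. Then exactly one $f_{i,t}$ is non-zero, and $f^{(a+1)}$ lies in the graph $V_i$ of $u_{i,t}=\pm Q(u)$ over $V$, with the sign given by (4). This graph is irreducible of dimension $\dim V$. It is cut out of $V\times\mathbb C$ by one equation of degree at most two, so $\deg V_i\le2\deg V$. At most $b-1$ elements of the set remain to be chosen. The four values of $i$ therefore contribute at most $8\deg V\cdot10^{b-1+\dim V}$ sets.

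Adding the two contributions proves (3).

Now take $a=0$, $b=m$ and $V=E_0$, which has degree one and dimension $4|J|$. There are at most $10^{m+4|J|}$ patterns outside $J$, and at most $16^{|J|}$ patterns inside $J$. □

Call $T\subset\mathbb Z$ *ambiguous* if $T=\operatorname{supp}X\cup\operatorname{supp}Y$ for linearly independent Laurent polynomials with $XX^*=YY^*$. Lemma 1 is of no direct use for this identity, because $X$ and $Y$ may share all their exponents. One cancellation removes the difficulty.

**Lemma 2.** *A finite set $A\subset\mathbb Z$ contains at most $|A|^3\,10^{4m+36g(A)}$ ambiguous sets of size $m$.*

*Proof.* Let $T\subset A$ be such a set, with witnesses $X,Y$. Choose $\lambda$ so that $\operatorname{ord}(Y-\lambda X)\ne\operatorname{ord}X$: take $\lambda=0$ if the orders already differ, and cancel the lowest term otherwise. Then
$$F_1=X,\quad F_2=X^*-\lambda Y^*,\quad F_3=Y-\lambda X,\quad F_4=Y^*$$
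satisfy $F_1F_2=F_3F_4\ne0$. Their orders $a_i$ satisfy $a_1+a_2=a_3+a_4$ and $a_1\ne a_3$, so $a_2\ne a_4$ as well. Since $a_1,a_3,-a_4\in A$, there are at most $|A|^3$ choices for the orders. Fix one.

Let $f_i$ be the normalization of $F_i$, and put
$$\pi_1(t)=a_1+t,\quad\pi_2(t)=-a_2-t,\quad\pi_3(t)=a_3+t,\quad\pi_4(t)=-a_4-t.$$
Then $\pi_i(\operatorname{supp}f_i)\subset T$. So the $f_i$ have at most $4m$ terms in total, and their shared exponents lie in
$$J=\{t\ge1:\ \pi_i(t)\in A\text{ for at least two values of }i\}.$$
This set depends only on $A$ and the orders. The four maps are distinct, so $\pi_i\pi_l^{-1}$ is a motion whenever $i\ne l$. Hence $|J|\le6g(A)$.

Finally, $T=\pi_1(\operatorname{supp}f_1)\cup\pi_4(\operatorname{supp}f_4)$, and Lemma 1 gives the bound. □

### 3.2. Samplers of Optimal Size

**Theorem 1.** *There is a universal constant $c_0$ with the following property. Let $L\ge2$, and let $\mathbb S$ contain each integer of $[0,L)$ independently with probability $\delta$. If*
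$$k\ge c_0(\delta^2L+\log L),\tag{5}$$
*then, with probability at least $1-2^{-k/200}$, the DFT sampler with exponents $\mathbb S$ and size $2L-1$ recovers every signal with at least $k$ non-zero entries.*

*Proof.* It suffices to show that $\mathbb S$ contains no ambiguous set of size at least $k$. Put $p=10^{-6}$. If $\delta>p$ and $c_0\ge10^{12}$, then $k>L$ and there is nothing to prove.

Otherwise, generate $\mathbb S$ in two stages. First select a set $A\subset[0,L)$, taking each point with probability $\delta/p$. Then keep each point of $A$ with probability $p$.

Let $u=\lfloor k/100\rfloor$. By (P), if $g(A)>2u$ then $A$ contains $u$ disjoint pairs belonging to one motion. For large $c_0$ we have $u\ge2eL(\delta/p)^2$, so
$$\Pr\{g(A)>2u\}\le4L\binom Lu(\delta/p)^{2u}\le4L\,2^{-u}.$$

Now fix $A$ with $g(A)\le2u$. A given $m$-element subset of $A$ survives the second stage with probability $p^m$. By Lemma 2, an ambiguous set of size at least $k$ survives with probability at most
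$$\sum_{m\ge k}L^3\,10^{4m+72u-6m}\le2L^3\,10^{-k}.$$
By (5), the two failure probabilities sum to at most $2^{-k/200}$ when $c_0$ is large. □

**Theorem 2.** *There are universal constants $c_1,c_2$ such that, for $N\ge3$ and $c_1\log N\le k\le N$,*
$$\frac{N^2}{k-1}\le M^\star(N,k)\le c_2\frac{N^2}{k}.\tag{6}$$
*The lower bound holds for all $3\le k\le N$.*

*Proof.* For the upper bound, take $L=\lceil8c_0N^2/k\rceil$ and $\delta=2N/L$. Then $c_0\delta^2L\le k/2$, and $c_0\log L\le k/2$ if $c_1$ is large, so (5) holds. Chernoff's inequality gives $\Pr\{|\mathbb S|<N\}\le e^{-N/4}$. Thus some $\mathbb S$ with $|\mathbb S|\ge N$ satisfies the conclusion of Theorem 1. Any $N$ of its elements give the required sampler.

For the lower bound, regard the exponents as a subset of $\mathbb Z_M$ and use the standard count
$$\sum_{c\in\mathbb Z_M}|\mathbb S\cap(c-\mathbb S)|=N^2.$$
If $M<N^2/(k-1)$, some set $T=\mathbb S\cap(c-\mathbb S)$ has at least $k$ elements. Place distinct positive amplitudes on $T$, and reflect them by $n\mapsto c-n$. This replaces $X(z_i)$ by $z_i^c\overline{X(z_i)}$, so the measurements are unchanged. The reflection fixes at most two points, so the two signals are not unimodular multiples of each other. □

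**Remark 1.** Taking $k=\lceil N/100\rceil$, one sampler of size $O(N)$ recovers every signal in which at least one percent of the entries are non-zero. Both the positions and the values of those entries may be chosen with knowledge of the sampler. In contrast, the random reference of [1] is guaranteed to be non-zero only for a signal fixed in advance.

### 3.3. Removing the Collision-Free Condition

Now take the ordinary exponents $\{0,\dots,N-1\}$ and $M\ge2N-1$. Shifts and conjugate reversal become unavoidable ambiguities.

Call an $s$-element set $T\subset[0,N)$ *good* if the following holds for every $X$ with support exactly $T$: each $Y$ with at most $s$ terms and $YY^*=XX^*$ equals $\gamma z^nX$ or $\gamma z^nX^*$ for some $n\in\mathbb Z$ and $|\gamma|=1$. The support of $Y$ may lie anywhere, so Theorem 1 does not apply.

**Theorem 3.** *There is a universal constant $c_3>0$ such that, for $1600\le s\le c_3N$, all but a fraction $(s/N)^{s/200}$ of the $s$-element subsets of $[0,N)$ are good.*

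*Proof.* Put $\epsilon=1/50$ and $\Gamma=\sum_{i\le0.99s+1}\binom Ni$. We count the sets $T$ that are not good, in three cases.

*Case 1: $g(T)>\epsilon s$.* By (P), $T$ contains at least $(\epsilon s-1)/2$ disjoint pairs $\{n,\sigma(n)\}$ for some motion $\sigma$. Deleting $\sigma(n)$ from each pair leaves at most $0.99s+1$ points. The set $T$ is determined by $\sigma$, the remaining points, and the subset of them whose partners were deleted. This case gives at most $4N2^s\Gamma$ sets.

From now on assume $g(T)\le\epsilon s$. At the cost of a factor $N$, translate $T$ so that $\min T=0$, and put $D=\max T$. Let $X,Y$ show that $T$ is not good. Let $P_1,P_2,P_3,P_4$ be the normalizations of $X,X^*,Y,Y^*$. Then
$$P_1P_2=P_3P_4,\qquad P_3\ne P_1,\qquad P_4\ne P_1.$$
All four have degree $D$. Their supports satisfy $T_1=T$, $T_2=D-T_1$, $T_4=D-T_3$ and $|T_i|\le s$. Let $K$ be the set of points lying in at least two of the $T_i$. Note that $K=D-K$.

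*Case 2: $|K|\le2(1-\epsilon)s$.* The set $K$ is determined by $D$ and $K\cap[0,D/2]$, which leaves at most $N\Gamma$ choices. Apply Lemma 1 with $J=K\setminus\{0\}$ and $m=4s$. Including the translation, this case gives at most $N^2\Gamma\,10^{16s}$ sets.

*Case 3: $|K|>2(1-\epsilon)s$.* We first show that the support of $Y$ is nearly confined to that of $X$ and its reflection. Let $h_1$ count the points lying in exactly one $T_i$, and let $h_3$ count those lying in at least three. From $h_1+2|K|+h_3\le4s$ we get
$$h_1+h_3\le4\epsilon s,\qquad\Big|\bigcup_iT_i\Big|=h_1+|K|\le2s+2\epsilon s.$$
Put $U=T_1\cup T_2$ and $E=(T_3\cup T_4)\setminus U$. Since $|T_1\cap T_2|\le g(T)\le\epsilon s$, it follows that
$$|E|\le3\epsilon s,\qquad|T_3\cap T_4|\le|E|+h_3\le7\epsilon s.\tag{7}$$
Also $|T_1\cap T_3|+|T_1\cap T_4|\le s+h_3$. After exchanging $P_3$ and $P_4$ if necessary, the set $W=T_1\cap T_4$ satisfies
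$$|W|\le(1/2+2\epsilon)s,\qquad T_2\cap T_3=D-W.\tag{8}$$

Next we cancel, using
$$P_1(P_2-P_4)=(P_3-P_1)P_4\neq0.$$
The two differences have the same order $d\in[1,D]$. Let $f_1,f_2,f_3,f_4$ be the normalizations of these four factors, in the order written. They have at most $6s$ terms in total, and
$$\operatorname{supp}f_2\subset(T_2\cup T_4)-d,\qquad\operatorname{supp}f_3\subset(T_1\cup T_3)-d.$$
Their shared exponents are of three kinds.

- Those shared by $f_1$ and $f_4$ lie in $W$.
- Those shared by $f_2$ and $f_3$ lie in $\big[W\cup(D-W)\cup(T_1\cap T_2)\cup(T_3\cap T_4)\big]-d$. By (7), the last two sets contribute at most $8\epsilon s$ points.
- All others lie in $(U\cup E)\cap((U\cup E)-d)$. Since $d\ne0$, this set has at most $4g(T)+2|E|\le10\epsilon s$ points.

Hence every shared exponent lies in the set $J$ of positive elements of
$$W\cup(W-d)\cup(D-d-W)\cup R,$$
for some $R\subset[0,N)\setminus W$ with $|R|\le18\epsilon s$. By (8), $|W|+|R|\le0.9s$. So $|J|\le3s$, and there are at most $N^22^s\Gamma$ choices of $(D,d,W,R)$. For each choice, Lemma 1 allows at most $10^{24s}$ sets $T=\operatorname{supp}f_1$. Including the translation, this case gives at most $N^32^s\Gamma\,10^{24s}$ sets.

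The three cases together give at most $N^3\Gamma\,10^{25s}$ sets. We have
$$\Gamma\le3^sN(N/s)^{0.99s},\qquad\binom Ns\ge(N/s)^s,\qquad N^4\le16^s(N/s)^4.$$
The fraction of sets that are not good is therefore at most $10^{27s}(s/N)^{s/100-4}$. For $s\ge1600$ the exponent is at least $s/200+s/400$. The theorem follows on choosing $c_3$ with $10^{27}c_3^{1/400}\le1$. □

**Remark 2.** In Theorem 3, the DFT can be replaced by almost any $4s-2$ points of the unit circle, when competitors are sought among the $s$-sparse vectors of $\mathbb C^N$. This follows from a standard dimension count, as in [11].

Fix two supports of size $s$. After removing two phases and a common scale, the pairs $(X,Y)$ form a set of real dimension $4s-3$. A pair with $XX^*\ne YY^*$ satisfies $|X(z)|=|Y(z)|$ at only finitely many points of the circle. The $(4s-2)$-tuples that fail to separate some such pair thus form a semialgebraic set of dimension at most $4s-3$, which has measure zero.

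For typical supports, this removes both drawbacks of the CFC noted in [1] at the level of uniqueness. The sparsity may be linear in $N$, and the number of measurements is linear in $s$.

## 4. A FOLDED NESTED FOURIER SAMPLER

For $k=N$ the constant in (6) can be determined. The PNFS keeps the products involving its isolated entry apart from their conjugates. A shorter DFT folds them onto each other, and the lost information can be restored by a square root.

**Definition 2. (Folded PNFS)** *For $N\ge4$, the folded PNFS is the DFT sampler with*
$$\mathbb S=\{0,2,3,\dots,N-1\}\cup\{2N-1\},\qquad M=3N-1.$$

### 4.1. A Square Root Based Algorithm

Put $n=N-1$ and write $X=U+cz^{2n+1}$, where $U=\sum_{l=0}^nu_lz^l$ and $u_1=0$. Assume $c\,u_0u_{n-1}\ne0$, and fix the global phase by $c>0$. Let $\tilde U=z^nU^*$. The steps are as follows.

1. Compute the cyclic autocorrelation $r_l=M^{-1}\sum_iy_iz_i^{-l}$. For $|l|\le n$, it is the coefficient of $z^l$ in $UU^*+c^2$. The other $n+1$ entries are
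$$b_l:=r_{n+1+l}=c(u_l+\bar u_{n-l}),\qquad0\le l\le n.\tag{9}$$

2. We have $r_n=u_n\bar u_0$. Since $u_1=0$, we also have $r_{n-1}=u_{n-1}\bar u_0$ and $b_{n-1}=cu_{n-1}$. Compute
$$\alpha=\frac{r_{n-1}}{b_{n-1}}=\frac{\bar u_0}{c},\qquad c^2=\frac{b_n}{\alpha}-\frac{r_n}{\alpha^2}.$$

3. With $c$ known, form
$$\Sigma=U+\tilde U=\frac1c\sum_{l=0}^nb_lz^l,\qquad\Pi=U\tilde U=z^n\Big(\sum_{|l|\le n}r_lz^l-c^2\Big).$$

4. The polynomial $\Sigma^2-4\Pi$ has the two square roots $\pm(U-\tilde U)$. Let $\Delta$ be the one whose coefficient of $z$ is $-\bar b_{n-1}/c\neq0$. Return $U=(\Sigma+\Delta)/2$.

**Theorem 4.** *For $N\ge4$, we have $3N-2\le M^\star(N,N)\le3N-1$.*

*Proof.* The condition $c\,u_0u_{n-1}\ne0$ is equivalent to $r_{n-1}b_{n-1}\ne0$. It therefore passes to any signal with the same measurements, and the algorithm proves the upper bound.

For the lower bound we adapt an argument of Finkelstein [12]. Suppose $N\le M\le3N-3$. The numbers $\omega_l=e^{j2\pi n_l/M}$ are distinct. Let
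$$v_l=\prod_{l'\ne l}(\omega_l-\omega_{l'})^{-1}.$$
The vector $\mathbf v$ has no zero entry. By Lagrange interpolation, its polynomial satisfies $V(z_i)=0$ for $i\le N-2$, and $V(z_{N-1})=1$.

The conditions $\operatorname{Re}\big(\overline{V(z_i)}W(z_i)\big)=0$ thus impose at most $M-N+1\le2N-2$ real linear equations on $\mathbf w\in\mathbb C^N$. So there is a solution $\mathbf w\notin j\mathbb R\mathbf v$. The equation at $i=N-1$ then shows that $\mathbf w\notin\mathbb C\mathbf v$. For small $\tau>0$, the vectors $\mathbf v\pm\tau\mathbf w$ are linearly independent, have no zero entries, and have equal measurements. □

**Remark 3.** Polynomial square roots are also used with the symmetrized measurements of [13]. With unrestricted measurement vectors and a non-zero reference entry, $3N-2$ measurements are known to suffice [14]. Theorem 4 comes within one of that count using a single unmasked DFT.

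### 4.2. Numerical Example

Take $N=5$, $\mathbb S=\{0,2,3,4,9\}$, $M=14$ and $\mathbf x=(1,j,2,3,2)$. Then
$$(r_0,\dots,r_4)=(19,\,6-2j,\,-2j,\,2,\,3),\qquad(b_0,\dots,b_4)=(8,4,0,4,8).$$
Step 2 gives $\alpha=1/2$ and $c^2=4$. Steps 3 and 4 give $\Sigma=4+2z+2z^3+4z^4$ and $\Delta=-2-2z+2jz^2+2z^3+2z^4$. Hence $U=1+jz^2+2z^3+3z^4$, as required.

## 5. CONCLUSION

Uniqueness for all amplitudes does not require a decoupled autocorrelation. A DFT of size $\Theta(N^2/k)$ is necessary and sufficient to recover every signal with at least $k\gtrsim\log N$ non-zero entries, and typical supports of linear size need no collision-free condition.

Theorems 1–3 concern noiseless uniqueness. They provide no efficient decoder or stability bound, and their constants are far from practical. For $3\le k<c_1\log N$, the lower bound in (6) and Golomb rulers determine $M^\star(N,k)$ only to within a factor $O(\log N)$.
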